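# The Limits of Partial Tracing: Sharp Low-Degree Bounds for Tensor PCA from Preselected Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial tracing recovers the spike of an order-$k$ tensor at the same signal strength as unfolding, $\lambda=n^{k/4}$, although for $k\ge4$ it ignores almost all entries. We ask how far the threshold and the number of entries can be lowered. The spike is a random sign vector, the noise is i.i.d. Gaussian, and the entries are chosen in advance, in any pattern.

For even $k$ and a budget of $mn^{k/2+1}$ entries, we find the threshold with its constant. A restricted, symmetrized partial trace succeeds above it, and every polynomial estimator of degree $o(\sqrt n)$ fails below it. The threshold stops improving at a finite $m$. To go lower, estimators of degree $D\le\sqrt n$ need order $n^{k/2+2}/D^2$ entries. Linear sketches need dimension of order $n^3$ rather than $n^2$, even with unlimited computation.

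For odd $k$ and $n^{k/4}\ll\lambda\ll n^{k/4+1/12}$, we find the critical number of entries with its constant. A polynomial-time algorithm succeeds above it, and polynomials of degree $o(\lambda^4/n^k)$ fail below it. For $k=3$ this number is $\frac{2}{729}n^9/\lambda^8$.

## 1 Introduction

Tensors of moderate order are often too large to read in full. It is therefore useful to know which entries a recovery method needs, and how many. We study this question in the spiked tensor model of Montanari and Richard [15],

$$X=\lambda v^{\otimes k}+Z,\qquad \lambda=\tau n^{k/4},\tag{1.1}$$

where $v\in\mathbb R^n$ is a unit vector and $Z$ has i.i.d. standard Gaussian entries.

The partial trace method of Hopkins, Schramm, Shi and Steurer [8] contracts pairs of axes until two or three remain. If three remain, it forms $\sum_i\mathrm{tr}(X_i)X_i$ from the slices. Feldman and Donoho [6] proved that its recovery threshold is $\tau=1$, exactly that of unfolding. Yet unfolding reads $n^k$ entries, while partial tracing reads $n^{\lceil k/2\rceil+1}$. Could another choice of entries do better?

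Without a budget, no constant threshold is optimal: every fixed $\tau>0$ can be reached in polynomial time [11, 13]. We show that sharp constants return when the entries are limited. Our results, for a random sign spike and nonadaptive access, are as follows.

- **Even order (Section 2).** A variant of the partial trace matches a low-degree lower bound at every budget $mn^{k/2+1}$. For $k=4$, the threshold is $\max\{12^{-1/2},(24m)^{-1/4}\}$.
- **Odd order (Section 3).** For $1\ll\tau\ll n^{1/12}$, an algorithm and a low-degree lower bound agree on the number of entries up to a factor $1+o(1)$. Restricting the partial trace to a principal submatrix misses this number by a factor $27/8$.
- **Linear sketches (Section 4).** For even $k$, no linear summary of dimension $o(n^3)$ has a lower threshold than the symmetrized partial trace. This bound applies to all estimators.

### 1.1 Related work

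The low-degree approach to estimation is due to Schramm and Wein [18]. Kunisky, Moore and Wein [12] and Fu and Sohn [7] apply it to fully observed tensor PCA, locating the threshold at each degree up to constants. Such bounds are evidence about efficient algorithms, but do not cover all of them [3].

Mardia, Verchand and Wein [14] introduced low-degree bounds that hold for every nonadaptive query set, and found the query exponent for planted clique detection. We adopt their access model. Dudeja and Hsu prove lower bounds for tensor PCA in terms of statistical queries [4] and memory [5]. For $k=3$, Khoury [10] finds the optimal number of adaptive vector contractions up to constants, using a subsampled trace vector. A single contraction may involve every entry, so that is a different resource.

Our lower bounds start from the dual certificates of Sohn and Wein [19], which expand in the independent variables underlying the data. We construct one certificate for all query sets, and then optimize over the set. Our odd-order algorithm amplifies the trace vector, as in [1], using sums over self-avoiding structures, as in [9, 13].

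### 1.2 Assumptions and notation

The order $k\ge3$ is fixed and $n\to\infty$. Throughout, $v=x/\sqrt n$ with $x$ uniform on $\{\pm1\}^n$. *Partial recovery* means that a unit vector $\hat v$ has $|\langle v,\hat v\rangle|$ bounded away from zero with probability tending to one. For $e\subset[n]$, write $x^e=\prod_{i\in e}x_i$. Implied constants may depend on all fixed parameters.

A *mask* is a set $\Omega\subset[n]^k$, and $X_\Omega$ lists the corresponding entries. For $S\subset[n]$ and $D\ge1$, define

$$C_D(S)=\sup_{\deg f\le D}\frac{\mathbf E[x^Sf(X_\Omega)]^2}{\mathbf E[f(X_\Omega)^2]},\qquad R_D(\Omega)=\binom n\ell^{-1}\sum_{|S|=\ell}C_D(S).$$

Here $\ell=1$ for odd $k$. For even $k$ the sign of $x$ is not identifiable, and $\ell=2$. The least average squared error of degree-$D$ estimates of the $x^S$ is $1-R_D(\Omega)$. Thus $R_D(\Omega)\to0$ says that they do no better than guessing zero.

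Our bounds hold for every sequence of masks. They therefore also cover random masks independent of $X$.

### 1.3 Parity classes and the spiked matrix model

For $\alpha\in[n]^k$, let $\partial\alpha$ be the set of indices occurring an odd number of times. Then

$$X_\alpha=\sqrt\theta\,x^{\partial\alpha}+Z_\alpha,\qquad\theta=\tau^2n^{-k/2}.$$

Let $|e|=r=k-2s$, and let $N_r$ count the $\alpha$ with $\partial\alpha=e$. Such an $\alpha$ is obtained by placing the elements of $e$, pairing the other positions, and labeling the pairs. This description is unique when the labels are distinct and outside $e$. Hence

$$(1-o(1))\kappa_rn^s\le N_r\le\kappa_rn^s,\qquad\kappa_r=\frac{k!}{2^ss!}.$$

The class sums $Y_e=N_r^{-1/2}\sum_{\partial\alpha=e}X_\alpha$ are independent given $x$, with

$$Y_e\sim\mathcal N(\sqrt{\mu_r}\,x^e,1),\qquad\mu_r=\theta N_r=(1-o(1))\kappa_r\tau^2n^{-r/2}.\tag{1.2}$$

Computing $Y_e$ requires $\mu_r/\theta$ entries. A general mask is summarized by its *weights* $w_e=\theta\,|\{\alpha\in\Omega:\partial\alpha=e\}|$, which satisfy

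$$0\le w_e\le\mu_{|e|},\qquad\sum_ew_e=\theta|\Omega|.\tag{1.3}$$

**Lemma 1.1** ([2]). *Let $W$ be an $N\times N$ symmetric matrix with zero diagonal and i.i.d. standard Gaussian entries above it. Let $y\in\{\pm1\}^N$ and $N\mu\to a>1$. The leading eigenvector $z$ of $\sqrt\mu\,(yy^\top-I)+W$ satisfies $\langle z,y\rangle^2/N\xrightarrow{a.s.}1-1/a$.*

The result in [2] concerns the Gaussian orthogonal ensemble. Deleting the diagonal changes that matrix by $O(\sqrt{\log N})$ in norm, which is negligible beside the spectral gap of order $\sqrt N$.

## 2 Even Order

The zero-diagonal matrix $(Y_{\{i,j\}})$ pools the entries used by all ways of contracting $k-2$ axes in pairs. We call it the *symmetrized partial trace*. Under a budget, we compute only a principal submatrix.

> **Algorithm 1** (budget $m>0$)
> 1. Set $\beta=\min\{1,\sqrt{2m/\kappa_2}\}$.
> 2. Compute $Y_{\{i,j\}}$ for $i<j\le\beta n$.
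> 3. Return the leading eigenvector of this submatrix, padded with zeros.

Define

$$\tau_*(m)=\max\big\{\kappa_2^{-1/2},\,(2\kappa_2m)^{-1/4}\big\},\qquad\kappa_2=k\,(k-1)!!.$$

**Theorem 2.1.** *Let $k\ge4$ be even, and fix $m>0$ and $\tau>\tau_*(m)$. Algorithm 1 reads at most $mn^{k/2+1}$ entries, and*

$$\langle v,\hat v\rangle^2\xrightarrow{a.s.}\beta-\frac1{\kappa_2\tau^2}>0.$$

The main result of this section is the converse.

**Theorem 2.2.** *Let $k\ge4$ be even and $\tau$ be fixed. Then $R_D(\Omega)=O(1/n)$ in each of the following cases:*

*(a) $\tau<\tau_*(m)$ for a fixed $m>0$, $|\Omega|\le mn^{k/2+1}$, and $D=o(\sqrt n)$;*

*(b) $\tau<\kappa_2^{-1/2}$, $|\Omega|=o(n^{k/2+2}/D^2)$, and $D\le\sqrt n$.*

For $k=4$, the partial trace of [6] has $m=1$ and threshold $1$. The same budget permits the threshold $24^{-1/4}\approx0.452$, and the same threshold needs only $m=1/24$. At $m=6$ the threshold reaches $12^{-1/2}\approx0.289$. To pass this value, an estimator of polylogarithmic degree must read $n^{4-o(1)}$ entries.

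**Remark 2.3.** The exponent in (b) is tight. Li [13, Theorems 2.11 and 2.12] gives a polynomial-time estimator that attains constant overlap, with probability close to one, at any constant multiple of the critical signal scale. It uses only entries with distinct indices. We may apply it to the $Y_e$ with $|e|=4$ and $e\subset[\varepsilon n]$, at a cost of $O(\varepsilon^4n^{k/2+2})$ entries. In this sense the exponent of the entry count jumps by one at $\tau=\kappa_2^{-1/2}$.

**Remark 2.4.** Szwagier, Mai and Goulart [20] show that square unfolding of the symmetrized tensor has threshold $\tau^2=(k/2)!/k!$ in our normalization. This equals $k2^{-k/2}\kappa_2^{-1}$. The equivalence of unfolding and partial tracing found in [6] thus survives symmetrization for $k=4$, and fails for even $k\ge6$. By (b), no comparably small mask restores it at low degree.

## 3 Odd Order

For odd $k$, a sharp constant appears once $\tau$ diverges. The critical number of entries is

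$$M_*=\frac4{27\kappa_1^2\kappa_3}\cdot\frac{n^{(k+3)/2}}{\tau^8},\qquad\text{so that}\qquad\theta M_*=\frac{4/27+o(1)}{n\mu_1^2\mu_3}.\tag{3.1}$$

Given constants $\gamma,\sigma>0$, partition $[n]=I\cup B\cup J$ with

$$|B|=\Big\lceil\frac\gamma{n^3\mu_1^2\mu_3^2}\Big\rceil\asymp\frac n{\tau^8},\qquad|J|=\Big\lceil\frac\sigma{n\mu_1\mu_3}\Big\rceil\asymp\frac n{\tau^4}.$$

Nearly all of the budget goes to the slices indexed by $B$. These are used to improve the trace vector $(Y_{\{i\}})$ by a large constant factor. A cheap partial trace on $J$ then finishes the task.

A *tree rooted at* $i\in I$ is a family of sets, called edges, defined recursively. It is either the single edge $\{i\}$, or two edges $\{b,i,j\}$ and $\{b,j',j''\}$ together with trees rooted at $j,j',j''\in I$, where $b\in B$. All vertices introduced in the recursion are distinct. Let $\mathcal T_i$ be the set of trees rooted at $i$ with exactly $t$ vertices in $B$.

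> **Algorithm 2** (constants $\gamma,\sigma,t$)
> 1. For $i\in I$, compute $f_i=\sum_{H\in\mathcal T_i}\prod_{e\in H}\sqrt{\mu_{|e|}}\,Y_e$.
> 2. For $e=\{i,j,j'\}$ with $i\in I$ and distinct $j,j'\in J$, set $Y_e^\pm=(Y_e\pm\xi_e)/\sqrt2$, using new independent standard Gaussians $\xi_e$.
> 3. Let $z$ be the leading eigenvector of the zero-diagonal matrix $\big(\sum_if_iY^+_{\{i,j,j'\}}\big)_{j,j'\in J}$.
> 4. Set $\hat x_i=\mathrm{sign}\sum_{j<j'}Y^-_{\{i,j,j'\}}z_jz_{j'}$ for $i\in I$, and $\hat x_i=1$ otherwise. Return $\hat x/\sqrt n$.

**Theorem 3.1.** *Let $k\ge3$ be odd, $\tau\to\infty$ and $\tau=o(n^{1/12})$. For each $\varepsilon\in(0,1)$, there are constants $\gamma,\sigma,t$ such that Algorithm 2 runs in polynomial time and, for large $n$, reads at most $(1+\varepsilon)M_*$ entries and satisfies $\mathbf E\langle v,\hat v\rangle^2\ge1-\varepsilon$.*

**Theorem 3.2.** *Let $k\ge3$ be odd. Then $R_D(\Omega)=O(\tau^2/\sqrt n)$, which tends to zero, in each of the following cases:*

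*(a) $\tau\to\infty$, $\tau=o(n^{1/12})$, $|\Omega|\le(1-\varepsilon)M_*$ for a fixed $\varepsilon>0$, and $D=o(\tau^4)$;*

*(b) $\tau$ is fixed, $|\Omega|=o(n^{(k+3)/2}/D)$, and $D\le\sqrt n$.*

By (b), at the signal scale of [6], degree-$D$ estimators can save at most a factor of order $D$ over the entries read by partial tracing.

In the regime of (a), one could omit $B$ and use $f_i=Y_{\{i\}}$ and $Y_e$ directly in step 3. That matrix reaches the threshold of Lemma 1.1 at $\sigma=1$, where it costs $(27/8+o(1))M_*$ entries. The improved constant $4/27$ is the reciprocal of the growth rate of ternary trees.

## 4 Linear Sketches

For even $k$, the symmetrized partial trace is a linear summary of $X$ with $\binom n2$ coordinates. A *linear sketch of dimension $d$* is any linear map $L:\mathbb R^{n^k}\to\mathbb R^d$ chosen independently of $X$. It may depend on every entry.

**Theorem 4.1.** *Let $k\ge4$ be even and $\tau>0$ be fixed.*

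*(a) If $\tau<\kappa_2^{-1/2}$ and $d=o(n^3)$, then every unit-vector estimator $\hat v(LX)$ satisfies $\langle v,\hat v\rangle\to0$ in probability.*

*(b) For every $\varepsilon>0$, some sketch of dimension at most $\varepsilon n^3$, depending on at most $\varepsilon n^{k/2+1}$ entries, permits partial recovery by exhaustive search.*

Thus $O(n^2)$ coordinates suffice above $\kappa_2^{-1/2}$, and order $n^3$ are necessary and sufficient below it. Part (b) also shows that the restriction on estimators in Theorem 2.2 cannot be removed.

## 5 Conclusion

For random sign spikes and preselected entries, the restricted symmetrized partial trace meets the low-degree bound exactly at even orders. At odd orders, with $1\ll\tau\ll n^{1/12}$, the bound is met by reading a few nearly complete slices. Adaptive access, other priors, and behavior at the thresholds themselves remain open.

## Proofs

**Proof of Theorem 2.1.** The algorithm reads at most $\frac12\beta^2n^2N_2\le mn^{k/2+1}$ entries. The condition $\tau>\tau_*(m)$ is equivalent to $\beta\kappa_2\tau^2>1$. By (1.2) and Lemma 1.1, $\langle v,\hat v\rangle^2\to\beta\big(1-1/(\beta\kappa_2\tau^2)\big)$. □

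The low-degree bounds rest on two lemmas. Let $G$ be a finite multiset of subsets of $[n]$, viewed as a hypergraph. Write $w^G$ for the product of its edge weights and $G!$ for the product of the factorials of its multiplicities. Let $G+S$ be $G$ with one further edge $S$. Set

$$g(0)=g(2)=1,\qquad g(1)=0,\qquad g(d)=4^d\quad(d\ge3),$$

$$\mathcal W_w(G,S)=\frac{w^G}{G!}\prod_{i=1}^ng\big(\deg_{G+S}(i)\big).$$

**Lemma 5.1.** *For every mask and every nonempty $S$,*

$$C_D(S)\le4\sum_G\mathcal W_w(G,S),\tag{5.1}$$

*where $G$ ranges over multisets of at most $D$ nonempty edges such that $G+S$ is connected.*

**Proof.** Let $\psi(G)=1$ if $S$ is the symmetric difference of some subfamily of $G$, and $\psi(G)=0$ otherwise. Treating copies of an edge as distinct, put

$$c(G)=\sum_{G'\subset G}(-1)^{|G|-|G'|}\psi(G'),\qquad\text{so that}\qquad\sum_{G'\subset G}c(G')=\psi(G).$$

The variables $\xi_\alpha=x^{\partial\alpha}Z_\alpha$ are i.i.d. standard Gaussian and independent of $x$. Moreover, $X_\alpha=x^{\partial\alpha}(\sqrt\theta+\xi_\alpha)$.

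For a multi-index $\nu$ on $\Omega$, let $G_\nu$ contain $\nu_\alpha$ copies of $\partial\alpha$ for each $\alpha$. Let $\partial\nu$ be the symmetric difference of its edges. The monic Hermite polynomials satisfy

$$\mathrm{He}_\nu(X_\Omega)=x^{\partial\nu}\sum_{\nu'\le\nu}\binom\nu{\nu'}\theta^{|\nu-\nu'|/2}\mathrm{He}_{\nu'}(\xi).$$

Define

$$U=x^S\sum_{|\nu|\le D}c(G_\nu)\,\theta^{|\nu|/2}\,\frac{\mathrm{He}_\nu(\xi)}{\nu!}.$$

For $|\nu|\le D$, orthogonality gives

$$\mathbf E[U\,\mathrm{He}_\nu(X_\Omega)]=\mathbf 1\{\partial\nu=S\}\,\theta^{|\nu|/2}\psi(G_\nu)=\mathbf E[x^S\mathrm{He}_\nu(X_\Omega)].$$

Hence $\mathbf E[Uf]=\mathbf E[x^Sf]$ whenever $\deg f\le D$. By Cauchy–Schwarz and the multinomial theorem,

$$C_D(S)\le\mathbf EU^2=\sum_{|G|\le D}c(G)^2\frac{w^G}{G!}.$$

It remains to bound $c(G)$. It vanishes if $\psi(G')$ does not depend on whether some given edge belongs to $G'$. This happens for an empty edge, an edge outside the component of $S$, and an edge containing a vertex of degree one in $G+S$. If a vertex of $S$ has degree one, then $\psi(G')=0$ for all $G'\subset G$. We may therefore assume that $G+S$ is connected and has no vertex of degree one.

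Link two edges of $G+S$ if they share a vertex of degree two, and call the resulting connected classes *blocks*. If a subfamily $G'$ has symmetric difference $S$, then $G'+S$ has even degrees and so is a union of blocks. Thus, for any $G'$, the value $\psi(G')$ depends only on which blocks lie wholly in $G'+S$.

Now $c(G)$ is the top coefficient of $\psi$ as a multilinear polynomial in the edge indicators. It is therefore also the top coefficient of a $\{0,1\}$-valued function of the block indicators. With $p$ blocks, this gives $|c(G)|\le2^p$.

If $p>1$, connectedness forces each block to contain a vertex of degree at least three. Then $p$ is at most the sum of all degrees that are at least three. In either case, $c(G)^2\le4\prod_ig(\deg_{G+S}(i))$. □

**Lemma 5.2.** *Let $w$ be nonnegative weights on sets of sizes $2,\dots,k$. Let $A=(w_{\{i,j\}})$, with zero diagonal, and let $\zeta$ be its largest row $\ell^2$ norm. Put $\omega_r^2=\sum_{|e|=r}w_e^2$. Suppose that, for a constant $\rho<1$,*

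$$\|A\|_{\rm op}\le\rho,\qquad\|A\|_F=O(1),\qquad D\zeta^2\to0,\qquad D^{r/2-1}\omega_r\to0\quad(r\ge3).$$

*Then $\sum_{|S|=\ell}\sum_{|G|\le D}\mathcal W_w(G,S)=O(n^{\ell/2})$ for $\ell=1,2$.*

**Proof.** Let $\eta_1,\dots,\eta_n$ be i.i.d., equal to $100$ with probability $1/10001$ and to $-1/100$ otherwise. They have mean zero and variance one, and $\mathbf E\eta_i^d\ge g(d)$ for all $d$. Set

$$Q=\sum_{|S|=\ell}\eta^S,\qquad P_+=\sum_{|e|\ge3}w_e\eta^e,\qquad E_D(y)=\sum_{j\le D}\frac{y^j}{j!}.$$

Expanding the powers shows that the sum in question is at most

$$\mathbf E\big[Q\,E_D(\tfrac12\eta^\top A\eta+P_+)\big].\tag{5.2}$$

Fix $p\in(1,2)$ with $\rho p^2<1$, and define $p'$ by $1/p+3/p'=1$. Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues exceed a small constant $\delta$ in absolute value. Its rank is bounded, since $\|A\|_F$ is. Put $A'=A-A\Pi$. Because $\mathrm{tr}A=0$, we have $\mathrm{tr}A'=O(1)$.

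For $y,y'\ge0$, $E_D(y+y')\le E_D(y)E_D(y')$. By Hölder's inequality, (5.2) is at most a constant times

$$\|Q\|_{p'}\cdot\big\|E_D(|P_+|)\big\|_{p'}\cdot\big\|e^{|\eta^\top A'\eta-\mathrm{tr}A'|/2}\big\|_{p'}\cdot\big\|E_D(\tfrac\rho2\|\Pi\eta\|_2^2)\big\|_p.$$

Hypercontractivity [16, Chapter 10] states that $\|f\|_t\le(Ct)^{r/2}\|f\|_2$ for $t\ge2$ and multilinear $f(\eta)$ of degree $r$. The first factor is thus $O(n^{\ell/2})$. The second is at most

$$1+\sum_{j=1}^D\Big(C\sum_{r\ge3}j^{r/2-1}\omega_r\Big)^j=O(1).$$

The Hanson–Wright inequality [17] gives

$$\mathbf P\big(|\eta^\top A'\eta-\mathrm{tr}A'|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\delta\}\big).$$

So the third factor is bounded if $\delta$ is small enough in terms of $p'$.

For the last factor, choose a net of bounded size in the unit sphere of the range of $\Pi$, such that $\|\Pi\eta\|_2^2\le p\max_z\langle z,\eta\rangle^2$. Each $z$ in the net equals $Az'$ with $\|z'\|_2\le1/\delta$. Hence $\|z\|_\infty\le\zeta/\delta=o(D^{-1/2})$, and

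$$\mathbf Ee^{t\langle z,\eta\rangle}\le e^{(1+o(1))t^2/2}\qquad\text{uniformly for }|t|\le2\sqrt D.$$

Using $|y|^a\le(\sqrt a/e)^ae^{\sqrt a|y|}$, we obtain

$$\mathbf E|\langle z,\eta\rangle|^a\le2\big((1+o(1))a/e\big)^{a/2}\qquad(0<a\le4D).$$

Take $a=2pj$. The $j$th term of $E_D(\frac\rho2\|\Pi\eta\|_2^2)$ then has $L^p$ norm $O\big((\rho p^2+o(1))^j\big)$. These bounds are summable. □

**Proof of Theorem 2.2.** We verify the hypotheses of Lemma 5.2 for the weights of $\Omega$. By (1.3), $\zeta^2\le n\mu_2^2=O(1/n)$, and

$$\|A\|_{\rm op}^2\le\|A\|_F^2\le\min\{n^2\mu_2^2,\ 2\mu_2\theta|\Omega|\}\le\tau^4\min\Big\{\kappa_2^2,\ \frac{2\kappa_2|\Omega|}{n^{k/2+1}}\Big\}.$$

In both cases this is at most a constant less than one. All edges have even size, and for $r\ge4$,

$$D^{r-2}\omega_r^2\le D^{r-2}\mu_r\theta|\Omega|\lesssim\frac{D^2|\Omega|}{n^{k/2+2}}\Big(\frac D{\sqrt n}\Big)^{r-4}\to0.$$

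Lemmas 5.1 and 5.2 give $\sum_{|S|=2}C_D(S)=O(n)$. □

**Proof of Theorem 3.1.** Take $\gamma=\frac8{27}(1+\varepsilon/2)$. The entries read have total weight at most

$$n\mu_1+\tfrac12|B|n^2\mu_3+\tfrac12n|J|^2\mu_3=\frac{\gamma/2+\sigma^2/2+o(1)}{n\mu_1^2\mu_3}.$$

By (3.1), the budget is met for small $\sigma$. For fixed $t$, the trees can be enumerated in polynomial time.

*Mean of the tree sums.* In a tree the root has degree one, and every other vertex has degree two. Thus $x_if_i=\sum_{H\in\mathcal T_i}U^H$, where $U_e=\sqrt{\mu_{|e|}}\,x^eY_e$. The $U_e$ are independent, with mean and variance $\mu_{|e|}$.

A tree has $3t$ nonroot vertices in $I$, $2t$ triples and $2t+1$ singletons. There are $T_t=\binom{3t}t/(2t+1)$ ordered ternary shapes. Each tree arises from $2^t$ labeled shapes, by exchanging $j'$ and $j''$. Since $|I|\sim n$ and $|B|\to\infty$,

$$s:=\mathbf E[x_if_i]=(1+o(1))\,\mu_1T_t(\gamma/2)^t.\tag{5.3}$$

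As $T_t^{1/t}\to27/4$, the ratio $s/\mu_1$ exceeds any given constant for a suitable fixed $t$.

*Second moments.* Set $(n_u,q_u)=(n,\mu_1)$ for $u\in I$, and $(n_u,q_u)=(|B|,\,n^2\mu_1^2\mu_3)$ for $u\in B$. Then $q_u\lesssim\tau^6/\sqrt n\to0$. With $\Lambda=n\mu_1^2\to\infty$, every vertex $u$ and every tree edge $e$ satisfy

$$n_uq_u^2\asymp\Lambda,\qquad\mu_{|e|}\prod_{u\in e}n_uq_u\asymp\Lambda.$$

Let $K$ be a nonempty subfamily of a tree, with vertex set $V(K)$. Its number of components, $p$, equals its number of edges minus its number of vertices of degree two. Therefore

$$\Phi(K):=\mu^K\prod_{u\in V(K)}n_u\asymp\Lambda^p\prod_{\deg_K(u)=1}q_u^{-1}\to\infty.\tag{5.4}$$

A proper subfamily covering the root has a second vertex of degree one. For such $K$, (5.4) gives $\Phi(K)\gg\Lambda/\mu_1\asymp ns$.

If $H\cap H'$ is empty, then $U^H$ and $U^{H'}$ are independent. If $H\cap H'=K$, then $\mathbf E[U^HU^{H'}]=(1+o(1))\mu^H\mu^{H'}/\mu^K$. The fraction of all trees that contain $K$ is $O(\prod_{u\in V(K)}n_u^{-1})$. Within $\mathcal T_i$, the same bound holds with $u=i$ omitted. Summing over $H$ and its boundedly many subfamilies yields

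$$\mathrm{Var}\langle f,x_I\rangle=o(n^2s^2),\qquad\mathbf Ef_i^2=(1+o(1))s.$$

The leading term in the second estimate comes from $H=H'$.

*The final steps.* By the Chebyshev and Markov inequalities, $\langle f,x_I\rangle\ge ns/2$ and $\|f\|_2^2\le3ns/\varepsilon$ with probability at least $1-\varepsilon/2$. By (5.3), we can choose $t$ so that on this event

$$\langle f,x_I\rangle^2/\|f\|_2^2\ge288\,n\mu_1/\sigma.$$

Given $x$, the arrays $f$, $Y^+$ and $Y^-$ are independent. Divide the matrix in step 3 by $\|f\|_2$. Up to a multiple of the identity, it is a positive spike along $x_J$ of norm at least $12\sqrt{|J|}$, plus noise as in Lemma 1.1.

With high probability the noise has norm at most $3\sqrt{|J|}$. Comparing Rayleigh quotients then gives $\langle z,x_J\rangle^2\ge|J|/2$.

Conditionally, the sum in step 4 is Gaussian with variance at most one and mean $x_i\sqrt{\mu_3/8}\,(\langle z,x_J\rangle^2-1)$. Since $\sqrt{\mu_3}\,|J|\asymp n^{1/4}/\tau^3\to\infty$, each sign is correct with probability $1-o(1)$. Hence $\mathbf E\langle v,\hat v\rangle^2\ge1-\varepsilon/2-o(1)$. □

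**Proof of Theorem 3.2.** It suffices to prove the bound along some subsequence of any given subsequence. The right side of (5.1) increases with $w$, so we raise every singleton weight to $\mu_1$.

Let $P(q)=\sum_ew_eq^e$, with homogeneous parts $P_r$, and put $\varrho^2=\mu_3\theta|\Omega|$. In both cases of the theorem,

$$\varrho\tau^2=O(1),\qquad D\varrho^2\to0,\qquad D\le\sqrt n,\qquad D\tau^8/n\to0.\tag{5.5}$$

By (1.3), $\omega_r\lesssim\varrho n^{-(r-3)/4}$ for $r\ge3$. Thus, whenever $\|q\|_2\lesssim\tau^2$,

$$\|\nabla^jP_r(q)\|_F\lesssim\varrho\,n^{-(r-3)/4}\tau^{2(r-j)}\qquad(r\ge3,\ j\le r).\tag{5.6}$$

*Step 1: a bounded iteration.* We show that, for some constant $\delta>0$, the iterates of $q\mapsto(1+2\delta)\nabla P(q)$ from zero have norm $O(\tau^2)$.

Substitute $q=\sqrt n\mu_1y$, noting that $\sqrt n\mu_1\asymp\tau^2$. Let $u=n^{-1/2}\mathbf 1$. Let $F$ be the symmetric tensor with $F_{ijl}=\sqrt n\mu_1w_{\{i,j,l\}}$ for distinct indices, and zero elsewhere. The map becomes

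$$y\mapsto(1+2\delta)\big(u+\tfrac12F(y,y,\cdot)+o(1)\big).\tag{5.7}$$

The last term is nonnegative. By (5.6), it tends to zero in norm uniformly on bounded sets. In case (b), $\|F\|_F\to0$, so the nonnegative part of the ball of radius two is invariant for $\delta=1/4$.

Consider case (a). The entries of $F$ lie in $[0,\varphi]$, where $\varphi=\sqrt n\mu_1\mu_3$. Put $K=\varphi n^{3/2}\asymp\tau^4$, and let $\pi_i=(\varphi n^2)^{-1}\sum_{j,l}F_{ijl}$ be the density of slice $i$. By (1.3) and (3.1),

$$\|F\|_F^2\le\frac{K^2}n\sum_i\pi_i\le6n\mu_1^2\mu_3\theta|\Omega|\le\tfrac89(1-\varepsilon+o(1)).\tag{5.8}$$

We first separate dense slices from sparse ones. Let $\sigma_j=T^{-3^j}$, where the integer $T\to\infty$ so slowly that $K\sigma_{T+1}\to\infty$. For some $j\in[T]$, the indices with $\sigma_j^3<\pi_i\le\sigma_j$ carry at most a fraction $1/T$ of $\sum_i\pi_i$. For the rest of this proof, put

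$$\sigma=\sigma_j,\qquad I=\{i:\pi_i\le\sigma^3\},\qquad B=\{i:\pi_i>\sigma\}.$$

By (5.8), $|B|\le n/(K^2\sigma)$ and $n-|I|\le n/(K^2\sigma^3)=o(n)$.

The entries of $F$ with an index outside $I\cup B$ have squared norm at most $3/T$. Those with at least two indices in $B$ have squared norm at most $3\varphi^2n|B|^2\le3/(K\sigma)^2$. Both parts can be absorbed in the $o(1)$ term of (5.7), as can the part of $u$ outside $I$.

There remain the block $I\times I\times I$ and the three mixed blocks obtained by permuting $B\times I\times I$. Along a subsequence, their Frobenius norms are bounded by positive constants $\beta_0$ and $\beta_1$, respectively, with $\beta_0^2+3\beta_1^2<8/9$.

The function $2(a-1)/a^3$ increases from $0$ to $8/27$ on $[1,3/2]$. Choose $a\in(1,3/2)$ with

$$\beta_1^2<\frac{2(a-1)}{a^3}<\frac{8/9-\beta_0^2}3,$$

and then choose $b$ with $\beta_1a^2/2<b<(a-1)/(\beta_1a)$. We also have $\beta_0^2a^2<8a^2/9-6(a-1)/a\le8/9$. Hence

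$$1+\beta_1ab<a,\qquad\tfrac12\beta_1a^2<b,\qquad\beta_0a<1.\tag{5.9}$$

Let $C_0=2+2(a+1)(b+1)$ and $0<c<1$. Let $\mathcal K$ consist of the sums $y_0+y_1+y_2$ of nonnegative vectors, with $y_0$ supported on $I$, $y_1$ supported on $B$, and

$$\|y_0\|_2\le a,\qquad\|y_0\|_\infty\le\frac{C_0}{\sqrt{n\sigma}},\qquad\|y_1\|_2\le b,\qquad\|y_2\|_2\le c.$$

For $y\in\mathcal K$, split the bracket in (5.7) into three parts.

- On $I$, the vector $u$ and the mixed blocks contribute norm at most $1+\beta_1(a+c)(b+c)$. Each coordinate is at most $n^{-1/2}+\varphi\sqrt{n|B|}\,(a+c)(b+c)\le C_0/(2\sqrt{n\sigma})$.
- On $B$, the mixed blocks contribute norm at most $\beta_1(a+c)^2/2$.
- The rest has norm at most $\beta_0(ac+c^2/2)+o(1)$. Indeed, the block $I\times I\times I$ applied to $(y_0,y_0)$ has $i$th coordinate at most $C_0^2\varphi n\pi_i/\sigma$. Its squared norm is at most $C_0^4\sigma^{-2}(K^2/n)\sum_{i\in I}\pi_i^2\le C_0^4\sigma\to0$.

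By (5.9), choosing first $c$ and then $\delta$ small makes $\mathcal K$ invariant for large $n$. Since $0\in\mathcal K$, the iterates are bounded.

*Step 2: a stable fixed point.* The map $\nabla P$ is monotone on the nonnegative orthant. The iterations from zero with factors $1+\delta$ and $1+2\delta$ therefore increase to fixed points $q\le q'$, both of norm $O(\tau^2)$. Since $P$ has nonnegative coefficients,

$$q'-q=\delta\nabla P(q')+(1+\delta)\big(\nabla P(q')-\nabla P(q)\big)\ge(1+\delta)\nabla^2P(q)\,(q'-q).$$

Every coordinate of $q'-q$ is at least $\delta\mu_1>0$. The matrix $\nabla^2P(q)$ is symmetric with nonnegative entries, so the Perron–Frobenius bound gives

$$\|\nabla^2P(q)\|_{\rm op}\le1/(1+\delta).\tag{5.10}$$

Also $\|q\|_1\lesssim\tau^2\sqrt n$. The entries of $\nabla P_3(q)$ are at most $\mu_3\|q\|_1^2$, and those of $\nabla^2P_3(q)$ are at most $\mu_3\|q\|_1$. Using (5.6) for $r\ge5$, we obtain

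$$\|q\|_\infty\lesssim\frac{\tau^6}{\sqrt n}\to0,\qquad\max_i\|\nabla^2P(q)e_i\|_2\lesssim\frac{\tau^4}{\sqrt n}.\tag{5.11}$$

*Step 3: summing over trees.* Take $S=\{i\}$ and a nonzero term $G$ of (5.1). Repeatedly delete, by a fixed rule, an edge of $G$ that shares exactly one vertex with the other remaining edges of $G+S$. We say that it *hangs* from that vertex.

Deletion preserves connectedness. When the process stops, each surviving edge $e$ of $G$ therefore shares a set $\bar e$ of at least two vertices with the others. Let $\bar G$ be the multiset of these sets $\bar e$.

We encode the deleted edges by branches. A *branch at* $j$ is an edge $e\ni j$ with a multiset of branches attached at each vertex of $e\setminus\{j\}$. Branches have finite depth. We allow repeated labels, which only enlarges the sums below.

Weights are assigned recursively. A multiset $\mathcal M$ of branches, at a vertex lying in $d$ other edges, has weight $g(d+|\mathcal M|)/\mathcal M!$ times the product of its members' weights. A branch has weight $w_e$ times the weights of its attached multisets, each taken with $d=1$.

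Let $h_j$ be the total weight of the branches at $j$. By the multinomial theorem, the multisets at $j$ have total weight $g_d(h_j)$, where

$$g_d(y)=\sum_{p\ge0}g(d+p)\frac{y^p}{p!}.$$

As $y\to0$, we have $g_1(y)=y+O(y^2)$, and $g_d(y)=(1+O(y))g(d)$ uniformly for $d\ge2$.

Grouping branches by depth, $h$ is the increasing limit of the iteration $h\mapsto\nabla P(g_1(h))$ from zero. By (5.11), the inequality $h\le q/(1+\delta)$ implies $g_1(h)\le q$, and hence $\nabla P(g_1(h))\le q/(1+\delta)$. By induction, the limit satisfies $h\le q$ and $g_1(h)\le q$.

The hypergraph $G$ is determined by two pieces of data:

- the multiset of surviving edges $e$, each recorded with $\bar e$ and the branches hanging from $e\setminus\bar e$;
- the multisets of branches hanging from the vertices of $\bar G+S$.

Equal members of any multiset in this encoding come from equal edges of $G$, and each copy of an edge is recorded once. So the product of all multiplicity factorials is at most $G!$. We may therefore bound (5.1) by summing freely over these data.

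If $\bar G$ is empty, the sum is at most $g_1(h_i)\le q_i$. Otherwise, each edge $\bar e$ contributes at most $\sum_{e\supset\bar e}w_eq^{e\setminus\bar e}$, with an overall factor $1/\bar G!$. Each vertex of $\bar G+S$ has some degree $d\ge2$ and contributes $(1+o(1))g(d)$. There are at most $k|\bar G|$ such vertices, so the factors $1+o(1)$ can be moved to the edges. Thus

$$C_D(\{i\})\le4q_i+4\sum_{|\bar G|\le D}\mathcal W_{\bar w}(\bar G,\{i\}),\qquad\bar w_{\bar e}=(1+o(1))\sum_{e\supset\bar e}w_eq^{e\setminus\bar e},\tag{5.12}$$

where $|\bar e|\ge2$ and the factor $1+o(1)$ is common to all edges.

Up to this factor, the weights $\bar w$ on sets of size $r$ are the entries of $\nabla^rP(q)$. By (5.6), their $\ell^2$ norm is $O(1)$ for $r=2$, and $O(\varrho n^{-(r-3)/4})$ for $r\ge3$. Together with (5.5), (5.10) and (5.11), this verifies the hypotheses of Lemma 5.2. Summing (5.12) over $i$ gives

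$$nR_D(\Omega)\lesssim\|q\|_1+\sqrt n\lesssim\tau^2\sqrt n.\qquad\square$$

**Proof of Theorem 4.1.** (a) Put $\rho=\kappa_2\tau^2<1$ and fix $\delta\in(0,1)$. We first show that any estimator $\hat v$ based only on $Y=(Y_e)_{|e|=2}$ satisfies

$$\mathbf P(\langle v,\hat v\rangle\ge\delta)\le e^{-cn}\tag{5.13}$$

for large $n$, where $c>0$ does not depend on the estimator.

Let $\mathcal L_x(Y)$ be the likelihood ratio against pure noise, and let $\mathbf E_0$ denote expectation under pure noise. Let $x'$ be an independent copy of $x$, and put $R=\langle x,x'\rangle/n$. Then $\mathbf E_0[\mathcal L_x\mathcal L_{x'}]\le e^{\rho nR^2/2}$.

The left side of (5.13) equals $\mathbf E_0\,p(Y)$, where $p(Y)=\mathbf E_x[\mathcal L_x\mathbf 1\{\langle v,\hat v\rangle\ge\delta\}]$. Two independent draws from any distribution on the cap $\{\langle v,\hat v\rangle\ge\delta\}$ have mean inner product at least $\delta^2$. Their inner product is thus at least $\delta^2/2$ with probability at least $\delta^2/2$. Applying this to the posterior restricted to the cap,

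$$\mathbf E_0\,p(Y)^2\le\frac2{\delta^2}\,\mathbf E\big[e^{\rho nR^2/2}\mathbf 1\{R\ge\delta^2/2\}\big]\le\frac{2(n+1)}{\delta^2}\,e^{-(1-\rho)n\delta^4/8}.$$

The last step uses $\mathbf P(R=y)\le e^{-ny^2/2}$. This proves (5.13).

Now decompose $X$ into the class sums $Y_e$ and an orthogonal remainder. The remainder and $Y_\emptyset$ are independent of $x$ and of the other sums. Reveal them to the estimator, together with $Y$. What is left of $LX$ is a function of

$$V=O\,(Y_e)_{|e|\ge4},$$

where $O$ has at most $d$ orthonormal rows. Given $x$ and the revealed data, $V$ is Gaussian with identity covariance. Since the characters $x^e$ are orthonormal, its mean has expected squared norm at most $d\max_{r\ge4}\mu_r=o(n)$.

Let $\mathbf P'$ be the law in which $V$ is replaced by independent standard Gaussian noise. Then $\mathrm{KL}(\mathbf P\,\|\,\mathbf P')=o(n)$, and (5.13) applies under $\mathbf P'$. The data-processing inequality gives

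$$\mathbf P(\langle v,\hat v\rangle\ge\delta)\le\frac{\mathrm{KL}(\mathbf P\,\|\,\mathbf P')+\log2}{cn}\to0.$$

The same holds for $-\hat v$.

(b) Take disjoint sets $J,B\subset[n]$ with $|J|=\lceil(Cn^2)^{1/3}\rceil$ and $|B|=\lfloor\beta n\rfloor$. Record $Y_e$ for the four-element sets $e\subset J\cup B$ having at least three elements in $J$. There are $O(\beta Cn^3)+o(n^3)$ of them, and each uses at most $\kappa_4n^{k/2-2}$ entries. For any constant $C$, a small $\beta>0$ meets both budgets.

Let $y$ maximize $\sum_{e\subset J,\,|e|=4}Y_ey^e$ over $\{\pm1\}^J$. The signal term is $\sqrt{\mu_4}\,\big(\langle x_J,y\rangle^4/24+O(|J|^3)\big)$. By a union bound, with high probability the noise term is $O(|J|^{5/2})$ for all $y$, with a constant independent of $C$. Since $\sqrt{\mu_4}\,|J|^{3/2}\asymp\tau\sqrt C$, a large $C$ ensures $|\langle x_J,y\rangle|\ge|J|/2$.

For $i\in B$, form $\sum_{e\subset J,\,|e|=3}Y_{e\cup\{i\}}y^e$. Given $x$ and $y$, these sums are independent Gaussians. After division by their standard deviation, they have means $ax_i$ for a common $a$ with $|a|\gtrsim\tau\sqrt C$. Their signs, padded with zeros and normalized, achieve partial recovery. □
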